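# On positive-semidefinite projection in semiparametric bigraphical models

Claude

*Autonomous unpublished manuscript*

SUMMARY

Rank-based estimation in the nonparanormal bigraphical model for $p\times q$ data begins by projecting the sine-transformed Kendall's tau matrix onto the positive-semidefinite cone in the elementwise maximum norm. We ask when this step is needed and what it does. Under bounded eigenvalues, the unprojected likelihood becomes bounded when the number of replicates $n$ reaches the order $p+q$, although the rank-based matrix remains indefinite until $n$ is of order $pq$. When the entries are independent and $pq$ is polynomially larger than $n$, the projection moves the matrix by a distance asymptotic to $(\pi/3-1)\{2\log(pq/n)/n\}^{1/2}$. Near independence it multiplies a weak correlation by $3/\pi$ on average, and this bias survives pooling over columns. As a result, there is a model in which no tuning makes the projected estimator converge faster than $\{\log(pq)/n\}^{1/2}$, while the unprojected estimator is faster by a power of $n$.

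*Some key words*: Bigraphical model; Block positivity; Kendall's tau; Maximum-norm projection; Random kernel matrix.

## 1. INTRODUCTION

Bigraphical models describe the rows and columns of a random matrix by two precision matrices. Their appeal is that each of the $q$ columns carries information about the row structure, so that for Gaussian data a row correlation can be estimated from $n$ replicates with error of order $(nq)^{-1/2}$ (Zhou, 2014). Ning & Liu (2013) allowed each entry an unknown monotone transformation, and replaced the sample covariance matrix in the likelihood by a rank-based matrix of order $pq$; see also Niu & Zhao (2019). Because this matrix can be indefinite, they first project it onto the positive-semidefinite cone in the maximum norm.

The same projection is used for vector-valued data (Zhao et al., 2014; Datta & Zou, 2017). To our knowledge, its only statistical guarantee comes from the triangle inequality, by which it at most doubles the largest entrywise error. That suffices when each parameter is estimated from one entry. It says little about a bigraphical model, where many entries are averaged and a small common bias can dominate. Nor is it known when the projection can be omitted. Spectral-norm bounds (Mitra & Zhang, 2014; Wegkamp & Zhao, 2016; Han & Liu, 2017) justify omitting it only when $n$ is at least of order $pq$.

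In this paper, we show that the threshold for omitting the projection is $p+q$. We then determine the asymptotic value of the projection problem under independence, including its constant. The constant matters, because a dual solution that attains it locates the projected matrix precisely enough to compute its bias. The bias shows that the rate stated by Ning & Liu (2013) cannot in general be improved for their estimator, even where the unprojected estimator is polynomially faster.

Several ideas are borrowed. Block positivity goes back to Jamiołkowski (1972). Alternating scaling of positive maps was studied by Gurvits (2004) and, through Hilbert's metric, by Georgiou & Pavon (2015). Our treatment of the linear term of the sine transformation follows Wegkamp & Zhao (2016), and the factor $\pi/3$ is implicit in Bandeira et al. (2017). Our dual solution is a signed version of the geometric graphs of Feige & Schechtman (2002). We analyse it by separating the linear part of a kernel, as in Cheng & Singer (2013) and Deshpande & Montanari (2016).

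## 2. BACKGROUND

### 2·1. *Notation*

We write $\|M\|_{\rm s}$, $\|M\|_{\rm F}$ and $\|M\|_{\max}$ for the spectral, Frobenius and elementwise maximum norms, and put $\|M\|_1=\sum_{j,k}|M_{jk}|$. The symbols $\otimes$, $\circ$ and $\preceq$ denote the Kronecker product, the Hadamard product and the semidefinite order, and $M^{\circ l}$ is a Hadamard power. Throughout,
$$d=pq,\qquad \omega=\pi/3-1 .$$
For a symmetric $d\times d$ matrix $M$, the symmetric matrices $M_{[B]}$ and $M^{[A]}$, of orders $p$ and $q$, are defined by
$${\rm tr}\{(B\otimes A)M\}={\rm tr}(M_{[B]}A)={\rm tr}(M^{[A]}B)$$
for symmetric $A$ and $B$. The constant $C$ may change from line to line.

### 2·2. *The model and the projected estimator*

Let $X_1,\ldots,X_n$ be independent $p\times q$ matrices. In the nonparanormal bigraphical model, unknown increasing transformations of the entries turn ${\rm vec}(X_i)$ into $Z_i\sim N_d(0,\Sigma)$, where $\Sigma=V\otimes U$ for correlation matrices $U$ and $V$. The targets are $A_0=U^{-1}$ and $B_0=V^{-1}$. The vectors $s_{ii'}={\rm sign}(Z_i-Z_{i'})$ are observable, and
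$$\hat T=\binom n2^{-1}\sum_{i<i'}s_{ii'}s_{ii'}^{\rm T},\qquad \hat R=\sin(\pi\hat T/2),$$
where the sine acts entrywise. The mean $T=E(\hat T)$ satisfies $\sin(\pi T/2)=\Sigma$. For positive-definite $A$ and $B$ and tuning parameters $\lambda,\gamma\geqslant0$, the unprojected objective function is
$$\phi(A,B)=-q\log|A|-p\log|B|+{\rm tr}\{(B\otimes A)\hat R\}+\lambda\sum_{j\ne k}|A_{jk}|+\gamma\sum_{j\ne k}|B_{jk}| .$$
Ning & Liu (2013) instead use the function $\phi_{\rm p}$ in which $\hat R$ is replaced by
$$\hat R_{\rm p}\in\mathop{\arg\min}_{R\succeq0}\|R-\hat R\|_{\max}. \tag{1}$$
We take the closed cone in (1) so that the minimum is attained, and denote the minimum by $\delta$. Their algorithm alternates between graphical lasso problems for $A$ and for $B$. Without the projection, the inputs to these problems are $\hat R_{[B]}$ and $\hat R^{[A]}$.

## 3. THE LIKELIHOOD WITHOUT PROJECTION

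The function $\phi$ depends on $\hat R$ only through its quadratic form on product vectors. Let $\mathcal S$ be the set of all $v_2\otimes v_1$ with $v_1\in\mathbb R^p$ and $v_2\in\mathbb R^q$ of unit length.

DEFINITION 1. *For a symmetric $d\times d$ matrix $M$, let*
$$\mu(M)=\min_{v\in\mathcal S}v^{\rm T}Mv,\qquad \|M\|_\otimes=\max_{v\in\mathcal S}|v^{\rm T}Mv| .$$
*The matrix is strictly block positive if $\mu(M)>0$.*

PROPOSITION 1. *Let $\lambda,\gamma\geqslant0$ be arbitrary. If $\mu(\hat R)>0$, then $\phi$ is bounded below, and $\hat R_{[B]}$ and $\hat R^{[A]}$ are positive definite whenever $A$ and $B$ are. If $\mu(\hat R)<0$, then $\inf\phi=-\infty$.*

All proofs are in the Appendix. The second assertion remains true if the diagonals of $A$ and $B$ are also penalized.

Without penalties, the alternating algorithm finds the global minimum even when $\hat R$ is indefinite. Let $d_{\rm H}(A,A')=\log\{\lambda_{\max}(A^{-1}A')/\lambda_{\min}(A^{-1}A')\}$ be Hilbert's projective metric.

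PROPOSITION 2. *Let $\lambda=\gamma=0$, and suppose that $|v^{\rm T}(\hat R-\Sigma)v|\leqslant\eta\,v^{\rm T}\Sigma v$ on $\mathcal S$, where $\eta<1$. Then $\phi$ has a global minimizer $(\hat A,\hat B)$, unique up to the rescaling $(b\hat A,\hat B/b)$. Each sweep of the algorithm multiplies the distance $d_{\rm H}$ to $\hat A$ by at most $\eta^2$, and*
$$(1-\eta^2)\,d_{\rm H}(\hat A,A_0)\leqslant d_{\rm H}(\hat R_{[B_0]},U)+\eta\,d_{\rm H}(\hat R^{[A_0]},V). \tag{2}$$

## 4. ASYMPTOTIC PROPERTIES

Each of the following conditions is assumed only where stated.

*Condition* 1. The eigenvalues of $U$ and $V$ lie in $[K^{-1},K]$ for a constant $K$.

*Condition* 2. As $n\to\infty$, $\log d/\log n\to\kappa\in(1,\infty)$.

*Condition* 3. The minimizer in (1) is a measurable function of $\hat R$ that commutes with conjugation by signed permutation matrices.

Condition 3 says that ties in (1) are broken without reference to the labels or orientations of the variables. It is no restriction where the minimizer is unique, and it holds for the minimizer of least Frobenius norm.

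Our first theorem determines when the projection is needed.

THEOREM 1. (a) *Under Condition* 1, *if $n\geqslant p+q$, then*
$$E\|\hat R-\Sigma\|_\otimes^2\leqslant C\,\frac{p+q}{n},\qquad {\rm pr}\{\mu(\hat R)\leqslant0\}\leqslant C\,\frac{p+q}{n},$$
*where $C$ depends only on $K$.*

(b) *For all $U$ and $V$, with an absolute constant $C$,*
$${\rm pr}\{\mu(\hat R)\geqslant0\}\leqslant C\left\{\frac1n+n\min\left(\frac{\|U\|_{\rm F}^2}{p^2},\frac{\|V\|_{\rm F}^2}{q^2}\right)\right\},\qquad {\rm pr}(\hat R\succeq0)\leqslant C\left(\frac1n+\frac{n\|\Sigma\|_{\rm F}^2}{d^2}\right).$$

*Remark* 1. Under Condition 1, the minimum in (b) is at most $2K/(p+q)$. Hence, as $n\to\infty$, the probability that $\phi$ is bounded below tends to one if $n/(p+q)\to\infty$, and to zero if $n/(p+q)\to0$. In the range $p+q\ll n\ll pq$, the matrix $\hat R$ is indefinite but needs no repair.

The next theorem measures how far the projection moves $\hat R$.

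THEOREM 2. (a) *If $n\to\infty$ and $n\|\Sigma\|_{\rm F}^2/d^2\to0$, then $n^{1/2}\delta\geqslant\omega-o_{\rm p}(1)$.*

(b) *Under Condition* 2, *if $\Sigma=I_d$, then*
$$\delta=\{1+o_{\rm p}(1)\}\left(\frac\pi3-1\right)\left\{\frac{2\log(d/n)}{n}\right\}^{1/2}.$$

*Remark* 2. The usual bound $\delta\leqslant\|\hat R-\Sigma\|_{\max}=O_{\rm p}\{(\log d/n)^{1/2}\}$ is therefore of the correct order in case (b). There the off-diagonal part of $\hat R$ is close to $\pi/3$ times that of a correlation matrix of rank at most $n$, while its diagonal is 1 rather than $\pi/3$. The maximum norm prevents this deficit from being restored on the diagonal, so the off-diagonal entries must shrink.

To see the effect of this shrinkage, consider the model with a single edge,
$$U=I_p+\rho(e_1e_2^{\rm T}+e_2e_1^{\rm T}),\qquad V=I_q,\qquad \rho>0, \tag{3}$$
where the $e_j$ are coordinate vectors. Let $\hat\rho$ and $\hat\rho_{\rm p}$ be the $(1,2)$ entries of $q^{-1}\hat R_{[I_q]}$ and $q^{-1}(\hat R_{\rm p})_{[I_q]}$. These pooled correlations are what the algorithm uses at its starting value $B=I_q$, which is also the true value here.

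THEOREM 3. *Assume* (3), *Conditions* 2 *and* 3, *and $p\geqslant n^\nu$ for a constant $\nu>0$. There is $c=c(\kappa,\nu)>0$ such that, whenever $1\leqslant n\rho^2\leqslant c\log n$,*
$$E(\hat\rho_{\rm p})=\left\{\frac3\pi+o(1)\right\}\rho,\qquad E(\hat\rho-\rho)^2\leqslant C\left(\frac1{nq}+\frac{\rho^2}{n^2}\right).$$

*Remark* 3. The population value of Spearman's rho is $(6/\pi)\arcsin(\rho/2)$, which is asymptotic to $3\rho/\pi$. The projection thus gives the transformed Kendall's tau the bias of an untransformed Spearman's rho. The attenuation is only about 4·5%, but it exceeds the standard error of $\hat\rho$ by a factor of order at least $q^{1/2}$.

The bias passes to the final estimator.

COROLLARY 1. *In the setting of Theorem* 3, *let $\rho=(c\log n/n)^{1/2}$.*

(a) *For any tuning parameters, possibly data-dependent, no sequence of local minimizers $(\hat A,\hat B)$ of $\phi_{\rm p}$ satisfies both*
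$$\|\hat A-A_0\|_{\rm s}=o_{\rm p}\{(\log d/n)^{1/2}\},\qquad \|\hat B-B_0\|_{\rm F}=o_{\rm p}(1).$$

(b) *Let $p=\lceil n^{1/2}\rceil$, $q=\lceil n^{2/3}\rceil$ and $\lambda=\gamma=0$. With probability tending to one, $\phi$ has a unique global minimizer with ${\rm tr}(\hat A^{-1})=p$, and*
$$\|\hat A-A_0\|_{\rm s}=O_{\rm p}(n^{-7/12}\log n),\qquad \|\hat B-B_0\|_{\rm F}=o_{\rm p}(1).$$

*Remark* 4. In model (3), the rate for $\hat A$ stated in Theorem 3 of Ning & Liu (2013) is $(\log d/n)^{1/2}$, which does not improve as $q$ grows. By Corollary 1, this is a real limitation of the projected estimator. Rescaling does not avoid it, since $(b\hat A,\hat B/b)$ is a local minimizer for the tuning parameters $(\lambda/b,b\gamma)$.

## 5. EXTENSIONS

When $n$ is small compared with $p+q$, some modification of $\hat R$ is unavoidable. One option is the normal-score correlation matrix, which is positive semidefinite by construction. Zhao (2026) bounds its entrywise distance from the latent sample correlation matrix by a multiple of $(\log d+\log\log n)/n$.

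We have not determined a critical constant for $n/(p+q)$, or the constant in Theorem 2(b) for general $\Sigma$. The bias has been computed only in model (3), which suffices for Corollary 1, and only asymptotically. The same questions arise for the binary bigraphical model.

## APPENDIX

### *Preliminaries*

We use the following known results.

(P1) If $z\sim N_d(0,\Sigma)$ and $\Sigma$ has condition number $k$, then $E\exp\{v^{\rm T}{\rm sign}(z)\}\leqslant\exp(k\|v\|^2/2)$ (Barber & Kolar, 2018, Lemma 4.5).

(P2) A centred U-statistic with bounded kernel and its linear Hoeffding projection have $L^r$ norms $O(n^{-1/2})$, and their difference has $L^r$ norm $O(n^{-1})$. The constants depend only on $r$, the order and the bound (Serfling, 1980, Ch. 5).

(P3) For independent centred symmetric $m\times m$ matrices $M_i$ (Tropp, 2016, Theorem 1),
$$E\Big\|\sum_iM_i\Big\|_{\rm s}^2\leqslant C\log(2m)\Big\|\sum_iEM_i^2\Big\|_{\rm s}+C\log^2(2m)\,E\max_i\|M_i\|_{\rm s}^2 .$$

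(P4) For independent identically distributed vectors $a_1,\ldots,a_d$ with $d\geqslant2$,
$$\Big(E\Big\|\sum_ja_ja_j^{\rm T}\Big\|_{\rm s}\Big)^{1/2}\leqslant\big(d\,\|Ea_1a_1^{\rm T}\|_{\rm s}\big)^{1/2}+C\big(\log d\;E\max_j\|a_j\|^2\big)^{1/2}$$
(Vershynin, 2012, Theorem 5.48). The dimension does not appear, so this also holds in a separable Hilbert space.

(P5) The sample second-moment matrix of $d$ independent copies of a uniformly sub-Gaussian vector of dimension $o(d)$ is consistent in spectral norm (Vershynin, 2012, Remark 5.40).

### *Proofs of Propositions* 1 *and* 2

Write $\mu=\mu(\hat R)$. Spectral decomposition gives ${\rm tr}\{(B\otimes A)\hat R\}\geqslant\mu\,{\rm tr}(A){\rm tr}(B)$ for $A,B\succeq0$. If $\mu>0$, then $\hat R_{[B]}\succeq\mu\,{\rm tr}(B)I_p$, and similarly for $\hat R^{[A]}$. With $\Omega=B\otimes A$, we also have
$$\phi(A,B)\geqslant-\log|\Omega|+\mu\,{\rm tr}(\Omega)\geqslant d(1+\log\mu). \tag{A1}$$
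If $\mu<0$ is attained at $v_2\otimes v_1$, then $\phi(I_p+xv_1v_1^{\rm T},I_q+xv_2v_2^{\rm T})=\mu x^2+O(x)$ as $x\to\infty$. This proves Proposition 1.

Under the hypothesis of Proposition 2, $\mu>0$ and $\phi$ is a function of $\Omega$. Its sublevel sets are compact by (A1), so a minimizer exists. For $B\succeq0$,
$$(1-\eta){\rm tr}(BV)\,U\preceq\hat R_{[B]}\preceq(1+\eta){\rm tr}(BV)\,U, \tag{A2}$$
and likewise for $\hat R^{[A]}$. The map $B\mapsto\hat R_{[B]}$ therefore sends the positive-definite cone into a set of $d_{\rm H}$-diameter at most $D=2\log\{(1+\eta)/(1-\eta)\}$. By Birkhoff (1957), such a linear map contracts $d_{\rm H}$ by the factor $\tanh(D/4)=\eta$.

Inversion is an isometry, so each of the updates $A=q(\hat R_{[B]})^{-1}$ and $B=p(\hat R^{[A]})^{-1}$ contracts by the factor $\eta$. Every minimizer is a fixed point, which gives uniqueness and convergence. Finally,
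$$d_{\rm H}(\hat A,A_0)=d_{\rm H}(\hat R_{[\hat B]},U)\leqslant d_{\rm H}(\hat R_{[B_0]},U)+\eta\,d_{\rm H}(\hat B,B_0).$$
Substituting the corresponding inequality for $\hat B$ yields (2).

### *Proof of Theorem* 1(a)

Put $\varepsilon=\{(p+q)/n\}^{1/2}\leqslant1$, so that $d^{1/2}/n\leqslant\varepsilon^2$. For a scalar random variable $x$, write $[x]=(Ex^2)^{1/2}$. Call a matrix $N$ negligible if $[N_{jk}]\leqslant Cn^{-2}$ for all $j,k$. It then satisfies $[\|N\|_{\rm F}]\leqslant Cd/n^2\leqslant C\varepsilon^4$.

Let $\Delta=\hat T-T$. Its Hoeffding projection is
$$L=n^{-1}\sum_i\Xi_i,\qquad \Xi_i=2\{E(s_{ii'}s_{ii'}^{\rm T}\mid Z_i)-T\}\quad(i'\ne i).$$
By (P1), $\|T\|_{\rm s}\leqslant C$, and $(v^{\rm T}s_{12})^2$ is sub-exponential uniformly in unit vectors $v$. Write $\hat T$ as an average of means of $\lfloor n/2\rfloor$ independent terms. The inequalities of Jensen and Bernstein then give
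$${\rm pr}(|v^{\rm T}\Delta v|>x)\leqslant2\exp\{-n\min(x,x^2)/C\},$$
and the same bound holds for $L$.

The seminorm $\|\cdot\|_\otimes$ is at most four times the corresponding maximum over a product of two $1/4$-nets, which has at most $9^{p+q}$ points. Using this net for $\Delta$, and a net of the whole sphere for $L$, we obtain
$$[\|\Delta\|_\otimes]\leqslant C\varepsilon,\qquad [\|L\|_{\rm s}]\leqslant C(1+d/n). \tag{A3}$$

Let $\Gamma_{jk}=(1-\Sigma_{jk}^2)^{1/2}$. Taylor's theorem and (P2) show that, up to a negligible matrix,
$$\hat R-\Sigma=\frac\pi2\,\Gamma\circ\Delta-\frac{\pi^2}8\,\Sigma\circ\Delta^{\circ2}-\frac{\pi^3}{48}\,\Gamma\circ L^{\circ3}.$$
The middle term satisfies $[\|\Sigma\circ\Delta^{\circ2}\|_{\rm F}]\leqslant C\|\Sigma\|_{\rm F}/n\leqslant C\varepsilon^2$.

For $v=v_2\otimes v_1\in\mathcal S$,
$$v^{\rm T}(\Sigma^{\circ l}\circ M)v={\rm tr}\big(\{(V^{\circ l}\circ v_2v_2^{\rm T})\otimes(U^{\circ l}\circ v_1v_1^{\rm T})\}M\big).$$
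Both Kronecker factors are positive semidefinite with trace one, so $\|\Sigma^{\circ l}\circ M\|_\otimes\leqslant\|M\|_\otimes$. Now $(1-x^2)^{1/2}=1-\sum_{l\geqslant1}b_lx^{2l}$, with $b_l\geqslant0$ and $\sum b_l=1$. Hence $\|\Gamma\circ M\|_\otimes\leqslant2\|M\|_\otimes$. In view of (A3), it remains to prove that $[\|L^{\circ3}\|_{\rm s}]\leqslant C\varepsilon$.

Expanding the cube gives, up to a negligible matrix,
$$L^{\circ3}=\Theta+3n^{-1}E(\Xi_1^{\circ2})\circ L,\qquad \Theta=n^{-3}\sum_{i,i',i''\ {\rm distinct}}\Xi_i\circ\Xi_{i'}\circ\Xi_{i''}.$$
Since $\Xi_i/2$ is a difference of two correlation matrices, $\|\Xi_i\circ M\|_{\rm s}\leqslant4\|M\|_{\rm s}$. By (A3), the second term therefore contributes at most $C(n^{-1}+dn^{-2})\leqslant C\varepsilon^2$.

By decoupling (de la Peña & Giné, 1999, Theorem 3.1.1), $[\|\Theta\|_{\rm s}]$ is at most a constant times the same quantity with the three factors drawn from independent samples. Restoring the index triples with repetitions adds at most $3n^2$ orthogonal terms of size $O(n^{-3})$ to each entry, which is negligible. It thus suffices to bound $L_1\circ L_2\circ L_3$ for independent copies $L_1,L_2,L_3$ of $L$.

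Fix a symmetric matrix $M$, and let $D={\rm diag}(s_{12})$. Then $\Xi_1\circ M=2\{E(DMD\mid Z_1)-E(DMD)\}$, so
$$E(\Xi_1\circ M)^2\preceq4E(DM^2D)=4\,T\circ M^2\preceq4\|T\|_{\rm s}\,{\rm diag}(M^2)\preceq Cd\|M\|_{\max}^2I_d .$$
With $\ell=\{\log(2d)/n\}^{1/2}$, (P3) gives
$$[\|L\circ M\|_{\rm s}]\leqslant C(\ell d^{1/2}\|M\|_{\max}+\ell^2\|M\|_{\rm s}).$$
Apply this twice, using $[\|L\|_{\max}]\leqslant C\ell$, $\|L_3\|_{\rm s}\leqslant d\|L_3\|_{\max}$ and $\ell\leqslant C$. The result is
$$[\|L_1\circ L_2\circ L_3\|_{\rm s}]\leqslant C(\ell^3d^{1/2}+\ell^5d)\leqslant C(\varepsilon^3+\varepsilon^5),$$
because $d^{1/2}\leqslant p+q$ and $\log^{5/2}(2d)\leqslant C(p+q)^{1/2}$.

This proves the first bound. The second follows from $\mu(\hat R)\geqslant K^{-2}-\|\hat R-\Sigma\|_\otimes$ and Markov's inequality.

### *Proofs of Theorems* 1(b) *and* 2(a)

We may assume $n\geqslant3$. Spearman's correlation matrix $\hat S$ has rank less than $n$. It satisfies $(n+1)\hat S=(n-2)\tilde S+3\hat T$, where $\tilde S$ is the average of $3s_{ii'}s_{ii''}^{\rm T}$ over distinct triples (Hoeffding, 1948).

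For $j\ne k$, the difference $\hat T_{jk}-2\tilde S_{jk}/3$ is a U-statistic of order three with a bounded symmetric kernel. Integrate out two of its arguments. If $\Sigma_{jk}=0$, the result vanishes identically, since each of the two terms gives $(2/3)\{2\Phi(Z_{1j})-1\}\{2\Phi(Z_{1k})-1\}$, where $\Phi$ is the standard normal distribution function. In general the result is uniformly $O(|\Sigma_{jk}|)$, because the bivariate normal law is within $C|\Sigma_{jk}|$ of the independent one in total variation.

By (P2), this U-statistic has second moment at most $C(\Sigma_{jk}^2+n^{-2})$. Also $|\hat R_{jk}-\pi\hat T_{jk}/2|\leqslant|\hat T_{jk}|^3$ and $E\hat T_{jk}^6\leqslant C(\Sigma_{jk}^2+n^{-3})$. Hence $N=\pi\hat S/3-\hat R$ satisfies
$$N_{jj}=\omega,\qquad EN_{jk}^2\leqslant C(\Sigma_{jk}^2+n^{-2}). \tag{A4}$$

Restrict all matrices to a principal block of order $m$, and let $\Pi$ project onto the range of the block of $\hat S$. Then
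$${\rm tr}\{(I-\Pi)\hat R\}=-{\rm tr}\{(I-\Pi)N\}\leqslant-m\omega+n^{1/2}\|N\|_{\rm F}. \tag{A5}$$
So the block of $\hat R$ can be positive semidefinite only if $n\|N\|_{\rm F}^2\geqslant m^2\omega^2$. If $\mu(\hat R)\geqslant0$, then the blocks for one column and for one row of the data matrix are both positive semidefinite. Markov's inequality and (A4), applied to these two blocks and to the whole matrix, prove Theorem 1(b).

For $m=d$, we have $\|I-\Pi\|_1\leqslant d(1+n^{1/2})$. By (A5),
$$0\leqslant{\rm tr}\{(I-\Pi)\hat R_{\rm p}\}\leqslant-d\omega+n^{1/2}\|N\|_{\rm F}+\delta d(1+n^{1/2}).$$
Under the hypothesis of Theorem 2(a), $n^{1/2}\|N\|_{\rm F}=o_{\rm p}(d)$, and the claim follows.

### *Two lemmas on kernel matrices*

For a square-integrable kernel $g$ on a probability space, $\|g\|_{\rm op}$ denotes the norm of its integral operator. It is at most the $L^2$ norm $\|g\|_2$.

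LEMMA A1. *Let $x_1,\ldots,x_d,x_1',\ldots,x_d'$ be independent and identically distributed, and let $g$ be real and symmetric. Put $G_{jk}=g(x_j,x_k)$ for $j\ne k$, and $G_{jj}=0$. Then*
$$E\|G\|_{\rm s}\leqslant4d\|g\|_{\rm op}+C\Big\{\log d\;E\max_j\sum_kg(x_j,x_k')^2\Big\}^{1/2}.$$

*Proof.* Let $D$ be diagonal with independent fair Bernoulli entries. Then $G=4E_D\{DG(I-D)\}$. Given $D$, the nonzero block of $DG(I-D)$ is distributed as a submatrix of $G'=\{g(x_j,x_k')\}$. Hence $E\|G\|_{\rm s}\leqslant4E\|G'\|_{\rm s}$.

Apply (P4) to the rows of $G'$, conditionally on the $x_k'$. Their second-moment matrix is the Gram matrix of the functions $g(\cdot,x_k')$. Bound its norm by applying (P4) to these functions, whose second-moment operator has norm $\|g\|_{\rm op}^2$. Finally, Jensen's inequality gives $d\,E\max_k\|g(\cdot,x_k')\|_2^2\leqslant E\max_k\sum_jg(x_j,x_k')^2$, so both remainder terms have the stated form. □

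From here to the end of the proof of Theorem 2(b), assume Condition 2 and $\Sigma=I_d$. Let $Z$ be the $n\times d$ matrix with rows $Z_i^{\rm T}$, and put
$$Y_{ij}=3^{1/2}\{2\Phi(Z_{ij})-1\},\qquad W=n^{-1}Y^{\rm T}Y,\qquad \xi_{jk}=n^{1/2}W_{jk}.$$
The $Y_{ij}$ are independent and uniform on $[-3^{1/2},3^{1/2}]$. Let $P$ project onto the row space of $Y$. For $j\ne k$ we have $L_{jk}=2W_{jk}/3$. Thus (P2) with large $r$, (P5) and Hoeffding's inequality give
$$\max_{j\ne k}|\hat R_{jk}-\pi W_{jk}/3|=O_{\rm p}(n^{-3/4}),\qquad \|(n/d)W-P\|_{\rm s}=o_{\rm p}(1), \tag{A6}$$
$$\max_j|W_{jj}-1|=o_{\rm p}(1),\qquad \max_{j\ne k}|\xi_{jk}|=O_{\rm p}(\log^{1/2}n). \tag{A7}$$

LEMMA A2. *Fix $\beta>0$ and a smooth function $\psi\geqslant0$ that vanishes on $(-\infty,0]$, is not identically zero, and has bounded derivatives of every positive order. Let*
$$t=(2\beta\log n)^{1/2},\qquad h(x)=\psi(x-t)-\psi(-x-t),\qquad a=E\{\xi_{12}h(\xi_{12})\}.$$
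*Put $H_{jk}=h(\xi_{jk})$ for $j\ne k$, and $H_{jj}=0$. Then $a=n^{-\beta+o(1)}$ and*
$$E\|H-an^{1/2}W\|_{\rm s}\leqslant n^{o(1)}\{1+(dn^{-\beta})^{1/2}+dn^{-\beta-1}\}.$$

*Proof.* Regard $\xi=n^{-1/2}\sum_iw_i$, with $w_i=y_iy_i'$, as a kernel in two independent columns $y$ and $y'$ of $Y$. We apply Lemma A1 to $g=h(\xi)-a\xi$.

We first bound $a$ and the row sums. Since $E\exp(xY_{11})\leqslant\exp(x^2/2)$,
$${\rm pr}(|\xi|>x\mid y)\leqslant2\exp\{-nx^2/(2\|y\|^2)\}.$$
The events $\|y\|^2>n+n^{3/4}$ and $|\xi|>\log n$ have probabilities smaller than every power of $n$. They may be ignored because $|\xi|\leqslant3n^{1/2}$ always. When $\|y\|^2\leqslant n+n^{3/4}$, we have ${\rm pr}(|\xi|>t\mid y)\leqslant Cn^{-\beta}$.

As $|h(x)|\leqslant C|x|I(|x|>t)$, it follows that $a\leqslant n^{-\beta+o(1)}$. For the reverse inequality, Cramér's moderate deviation theorem gives ${\rm pr}(t+x_1<\xi\leqslant t+x_2)=n^{-\beta+o(1)}$ for fixed $x_1<x_2$, and we choose an interval on which $\psi$ is bounded away from zero.

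The number of entries with $|\xi|>t$ in a row is conditionally binomial. Its expected maximum over the rows is therefore at most $C(dn^{-\beta}+\log d)$. Thus
$$E\max_j\sum_kg(y_j,y_k')^2\leqslant n^{o(1)}(1+dn^{-\beta}), \tag{A8}$$
where $y_j$ and $y_k'$ now denote independent columns.

We next bound $\|g\|_{\rm op}$. By Fourier inversion, $e^{-tx}\psi(x)=\int\chi(\theta)e^{{\rm i}\theta x}\,{\rm d}\theta$, where integration by parts gives $|\chi(\theta)|\leqslant C_lt^l(1+|\theta|)^{-l}$ for every $l$. With $\zeta=t+{\rm i}\theta$, this yields
$$g=2\int\chi(\theta)e^{-\zeta t}g_\zeta\,{\rm d}\theta,\qquad g_\zeta=\sinh(\zeta\xi)-\xi\,E\{\xi\sinh(\zeta\xi)\}. \tag{A9}$$
Let $c_i=\cosh(\zeta w_i/n^{1/2})$ and $\sigma_i=\sinh(\zeta w_i/n^{1/2})$. Summing over subsets $J$ of $\{1,\ldots,n\}$,
$$\sinh(\zeta\xi)=\sum_{|J|\ {\rm odd}}k_J,\qquad k_J=\prod_{i\in J}\sigma_i\prod_{i\notin J}c_i .$$

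The operator with kernel $k_J$ acts only on functions that are odd in the coordinates in $J$ and even in the others, and it preserves that space. These spaces are mutually orthogonal. Moreover, $\xi E\{\xi\sinh(\zeta\xi)\}=\sum_iw_iE(w_ik_{\{i\}})$, so passing to $g_\zeta$ subtracts from each $k_{\{i\}}$ its orthogonal projection onto $w_i$. Therefore
$$\|g_\zeta\|_{\rm op}\leqslant\max\Big(\max_{|J|\geqslant3}\|k_J\|_2,\ \min_{b\in\mathbb C}\|k_{\{1\}}-bw_1\|_2\Big).$$

Both $|c_i|$ and $|\sigma_i|$ are at most $\cosh(tw_i/n^{1/2})$, whose second moment is $1+t^2/n+O(t^4/n^2)$. Every product of such factors over distinct indices thus has $L^2$ norm at most $Ce^{t^2/2}$. The real part of $\zeta w_i/n^{1/2}$ is bounded, so for all $\theta$,
$$|\sigma_i|\leqslant C|\zeta|n^{-1/2},\qquad |\sigma_i-\zeta w_in^{-1/2}|\leqslant C|\zeta|^3n^{-3/2},\qquad |c_i-1|\leqslant C|\zeta|^2n^{-1}.$$
It follows that $\|k_J\|_2\leqslant Ce^{t^2/2}|\zeta|^3n^{-3/2}$ for $|J|\geqslant3$. Also
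$$\Big\|\prod_{i\geqslant2}c_i-(Ec_1)^{n-1}\Big\|_2^2=(E|c_1|^2)^{n-1}-|Ec_1|^{2(n-1)}\leqslant Ce^{t^2}|\zeta|^4n^{-1}.$$
The choice $b=\zeta n^{-1/2}(Ec_1)^{n-1}$ now gives $\|g_\zeta\|_{\rm op}\leqslant Ce^{t^2/2}|\zeta|^3/n$. Since $|e^{-\zeta t}|=e^{-t^2}$, (A9) implies $\|g\|_{\rm op}\leqslant n^{-\beta-1+o(1)}$.

Lemma A1 and (A8) now bound the off-diagonal part of $H-an^{1/2}W$. The diagonal part has norm at most $3an^{1/2}\leqslant n^{o(1)}(dn^{-\beta})^{1/2}$. □

### *Proof of Theorem* 2(b)

For the upper bound, take $\beta>\kappa-1$. Choose $\psi$ with $\psi(x)\leqslant x$ for $x\geqslant0$ and $\psi(x)=x$ for $x\geqslant1$, so that $|x-h(x)|\leqslant t+1$. Lemma A2 and (A6) give $\|H\|_{\rm s}=o_{\rm p}(n^{1/2})$. The matrix
$$W+\omega n^{-1/2}(H+\|H\|_{\rm s}I_d)$$
is positive semidefinite, and its diagonal entries are uniformly $1+o_{\rm p}(1)$. Its off-diagonal entries are
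$$\pi W_{jk}/3-\omega n^{-1/2}\{\xi_{jk}-h(\xi_{jk})\}.$$
By (A7), rescaling it to unit diagonal changes these entries by $o_{\rm p}(tn^{-1/2})$ uniformly. Hence, by (A6),
$$\delta\leqslant\{\omega+o_{\rm p}(1)\}(2\beta\log n/n)^{1/2}\qquad(\beta>\kappa-1). \tag{A10}$$

For the lower bound, take $0<\beta<\kappa-1$ and $\psi$ supported in $[0,1]$. Put $F=n^{1/2}H/(ad)$. Since $\kappa-\beta>1$, every term in the bound of Lemma A2 is $o(adn^{-1/2})$. Therefore $\|F-P\|_{\rm s}=o_{\rm p}(1)$, and ${\rm tr}(FW)=d\{1+o_{\rm p}(1)\}$.

The matrix $F$ has zero diagonal. Each nonzero $F_{jk}$ has the sign of $W_{jk}$ and occurs where $|W_{jk}|\geqslant tn^{-1/2}$. Thus
$$\|F\|_1\leqslant\{1+o_{\rm p}(1)\}\,dn^{1/2}/t .$$
By (A6),
$${\rm tr}(F\hat R_{\rm p})\geqslant(\pi/3){\rm tr}(FW)-\{\delta+O_{\rm p}(n^{-3/4})\}\|F\|_1 .$$
Since $\hat R_{\rm p}\succeq0$ and ${\rm tr}(\hat R_{\rm p})\leqslant d(1+\delta)$, replacing $F$ by $P$ on the left costs $o_{\rm p}(d)$. As $\delta n^{1/2}/t=O_{\rm p}(1)$ by (A10), we obtain
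$$1+\delta\geqslant d^{-1}{\rm tr}(P\hat R_{\rm p})\geqslant\frac\pi3-\frac{\delta n^{1/2}}{(2\beta\log n)^{1/2}}-o_{\rm p}(1)\qquad(\beta<\kappa-1). \tag{A11}$$

Letting $\beta\to\kappa-1$ in (A10) and (A11) proves the theorem. Substituting the result back into (A11) shows that every minimizer in (1) satisfies
$${\rm tr}(P\hat R_{\rm p})=d\{1+o_{\rm p}(1)\},\qquad {\rm tr}\{(I-P)\hat R_{\rm p}\}=o_{\rm p}(d). \tag{A12}$$

### *Proof of Theorem* 3

The statistic $\hat\rho$ is an average of $q$ independent copies of $\hat R_{12}$. By (P2) and Taylor's theorem, each has variance $O(n^{-1})$ and bias $O(\rho n^{-1}+n^{-3/2})=O(\rho/n)$. This proves the second assertion.

Write $R=\hat R_{\rm p}$. Since $\delta\leqslant\|\hat R-I\|_{\max}\leqslant1$, we have $R_{jj}\leqslant2$ and $|R_{jk}|\leqslant2\|\hat R-I\|_{\max}$ for $j\ne k$. Under each of the laws used below, Hoeffding's inequality therefore gives
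$$E\max_{j\ne k}R_{jk}^2=O(\log n/n). \tag{A13}$$
By Condition 3, $E(\hat\rho_{\rm p})=E(R_{12})$. Let $E_0$ denote expectation under $\Sigma=I_d$, and let $E_1$ denote expectation when only variables 1 and 2 are correlated, with correlation $\rho$.

Let $z_j$ be the $j$th column of $Z$. The likelihood ratio of a correlated pair of columns is the Mehler kernel $m_\rho(z_j,z_k)$. Its operator multiplies Hermite polynomials of total degree $l$ by $\rho^l$. Direct integration gives
$$E_0(m_\rho^{\,r})=\big[(1-\rho^2)^{r-1}\{1-(r-1)^2\rho^2\}\big]^{-n/2}\qquad\{(r-1)\rho<1\}. \tag{A14}$$

*Step* 1. We show that the other $q-1$ correlated pairs can be ignored, by a second-moment calculation over cycles like that of Wu et al. (2023). Permuting variables $3,\ldots,d$ leaves $R_{12}$ unchanged. Hence $E(R_{12})=E_1(R_{12}\Lambda)$, where $\Lambda$ is the average of $\prod_{\{j,k\}\in\mathcal M}m_\rho(z_j,z_k)$ over all matchings $\mathcal M$ of $q-1$ pairs in $\{3,\ldots,d\}$.

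The union of two matchings $\mathcal M$ and $\mathcal M'$ consists of paths and alternating cycles, a common pair counting as a cycle of length two. In $E_1(\Lambda^2)$, a path contributes the factor 1. A cycle of length $2l$ contributes $(1-\rho^{2l})^{-n}\leqslant1+b$, where $b=(1-\rho^2)^{-n}-1\leqslant n^{c+o(1)}$.

Given $\mathcal M$, there are at most $(2q)^l$ possible cycles of length $2l$. A uniform $\mathcal M'$ contains $l$ prescribed disjoint pairs with probability at most $\{2q/(d-2q)^2\}^l$. Expanding the product over cycles gives
$$E_1(\Lambda^2)\leqslant\exp\Big\{b\sum_{l\geqslant1}\Big(\frac2{p-2}\Big)^{2l}\Big\}=1+O(n^{-\nu})$$
when $c<\nu$. As $E_1(\Lambda)=1$, the Cauchy–Schwarz inequality and (A13) yield $E(R_{12})=E_1(R_{12})+o(\rho)$.

*Step* 2. We linearize the likelihood ratio in $E_1(R_{12})=E_0\{R_{12}m_\rho(z_1,z_2)\}$. Changing the sign of $z_2$ changes the sign of $R_{12}$. We may therefore replace $m_\rho$ by
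$$(m_\rho-m_{-\rho})/2=\rho z_1^{\rm T}z_2+g(z_1,z_2),\qquad \|g\|_{\rm op}=\rho^3 .$$
Let $G$ be the matrix of Lemma A1 for this kernel. By exchangeability under $E_0$,
$$d(d-1)E_1(R_{12})=\rho E_0{\rm tr}(RZ^{\rm T}Z)-\rho E_0\sum_jR_{jj}\|z_j\|^2+E_0{\rm tr}(RG). \tag{A15}$$
The second term is at most $2\rho nd=o(\rho d^2)$ in absolute value.

For a fixed integer $r$, (A14) shows that the $L^{2r}$ norm of $g$ is at most $n^{rc+o(1)}$. Hence
$$E_0\max_j\sum_kg(z_j,z_k')^2\leqslant d^{1+1/r}n^{2rc+o(1)}.$$
Choose $r$, and then $c<\nu$, so that $\kappa/r+2rc<\kappa-1$. Lemma A1 gives $E_0\|G\|_{\rm s}\leqslant4d\rho^3+o(dn^{-1/2})=o(\rho d)$. Since $R\succeq0$ and ${\rm tr}(R)\leqslant2d$, the third term in (A15) is also $o(\rho d^2)$.

*Step* 3. We evaluate the first term in (A15). Gaussian integration by parts gives $E(Z_{11}Y_{11})=(3/\pi)^{1/2}$. Applying (P5) to the stacked columns of $Z$ and $Y$ shows that, in spectral norm,
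$$ZZ^{\rm T}/d=I_n+o_{\rm p}(1),\qquad YY^{\rm T}/d=I_n+o_{\rm p}(1),\qquad ZY^{\rm T}/d=(3/\pi)^{1/2}I_n+o_{\rm p}(1).$$
Since $P=Y^{\rm T}(YY^{\rm T})^{-1}Y$, it follows that $d^{-1}PZ^{\rm T}ZP=(3/\pi)P+o_{\rm p}(1)$.

The trace norm of $R-PRP$ is at most $2[{\rm tr}(R)\,{\rm tr}\{(I-P)R\}]^{1/2}$, which is $o_{\rm p}(d)$ by (A12). Therefore
$$d^{-2}{\rm tr}(RZ^{\rm T}Z)=(3/\pi)\,d^{-1}{\rm tr}(PR)+o_{\rm p}(1)=3/\pi+o_{\rm p}(1).$$
The left-hand side lies between 0 and $2\|Z\|_{\rm s}^2/d$, which is bounded in $L^2$, so its mean also tends to $3/\pi$. Together with (A15) and Step 1, this completes the proof.

### *Proof of Corollary* 1

(a) Suppose that both bounds hold. The $(1,2)$ entry of $A_0$ is $-\rho/(1-\rho^2)$, so $\hat A_{12}<0$ with probability tending to one. Stationarity in this entry gives
$$q^{-1}\{(\hat R_{\rm p})_{[\hat B]}\}_{12}=(\hat A^{-1})_{12}+\lambda/q\geqslant\rho-o_{\rm p}(\rho).$$
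The left-hand side differs from $\hat\rho_{\rm p}$ by at most $q^{-1}\|\hat B-I_q\|_1\max_{j\ne k}|(\hat R_{\rm p})_{jk}|$. This is $o_{\rm p}(\rho)$, by (A13) and $\|\hat B-I_q\|_1\leqslant q\|\hat B-I_q\|_{\rm F}$. Hence $\hat\rho_{\rm p}/\rho\geqslant1-o_{\rm p}(1)$. By (A13) the ratio is bounded in $L^2$, so $\liminf E(\hat\rho_{\rm p})/\rho\geqslant1$. This contradicts Theorem 3.

(b) By Theorem 1(a), Proposition 2 applies with probability tending to one, with $\eta=O_{\rm p}(n^{-1/6})$.

The matrix $\hat R_{[I_q]}$ is a sum of $q$ independent blocks. By Theorem 1(a) for a single column, each has mean squared spectral distance $O(p/n)$ from $U$. By sign symmetry, its mean differs from $U$ only in positions $(1,2)$ and $(2,1)$, where the difference is $O(\rho/n)$. Thus (P3) gives
$$\|q^{-1}\hat R_{[I_q]}-U\|_{\rm s}=O_{\rm p}[\{p/(nq)\}^{1/2}\log n]=O_{\rm p}(n^{-7/12}\log n).$$

Similarly, $\hat R^{[A_0]}$ is a sum of $p-2$ independent blocks with mean $I_q$, plus a term from rows 1 and 2. That term is $2I_q+O_{\rm p}(\eta)$, by the analogue of (A2). Hence
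$$\|p^{-1}\hat R^{[A_0]}-I_q\|_{\rm s}=O_{\rm p}(n^{-5/12}\log n).$$

By (2), $x=d_{\rm H}(\hat A,A_0)$ is $O_{\rm p}(n^{-7/12}\log n)$. The normalization ${\rm tr}(\hat A^{-1})=p$ implies $e^{-x}A_0\preceq\hat A\preceq e^xA_0$, which proves the first bound. The map $A\mapsto\hat R^{[A]}$ is linear and order preserving, so $\hat B^{-1}=p^{-1}\hat R^{[\hat A]}$ is within $O_{\rm p}(n^{-5/12}\log n)$ of $I_q$ in spectral norm. Multiplying by $q^{1/2}$ gives $\|\hat B-I_q\|_{\rm F}=O_{\rm p}(n^{-1/12}\log n)$, as required.
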